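\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}

\title{What a Finite Swarm Minimizes: Small-Noise Large Deviations for $\delta$-CBO, Consensus Freezing and Consensus Hopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\delta$-CBO, consensus freezing and consensus hopping schemes are variants of consensus-based optimization that converge globally in the mean-field limit. We study the long-time behavior of their $N$-particle systems when the swarm width $\sigma$ tends to zero, $N\to\infty$, and the inverse temperature $\alpha$ satisfies $\alpha\sigma\to\infty$. The objective $f$ is $C^2$ with bounded Hessian, has finitely many critical points, and is uniformly convex outside a compact set.

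If $N\sigma\to0$, the equilibrium of the swarm satisfies a large deviation principle with speed $N/\sigma$ and rate function $cW$. The constant $c$ is given by a Gaussian persistence exponent. The landscape $W$ is the same for all three schemes: it is obtained by relabeling the contours of $f$ so that the steepest slope on each contour equals one. The swarm therefore selects a minimizer of $W$, which can be an arbitrarily poor local minimizer of $f$. In the same regime we find the exact exponent of the time needed to reach the global minimizer from the worst starting point.

If $N\sigma\to\infty$, $\log(N\alpha)\le\sigma^{-1/2}$ and the global minimizer is unique, we prove a large deviation upper bound with a second explicit landscape, to which only convex sublevel sets contribute. This bound is exact if the dimension is at least two, $f$ has no local maximum, and almost every convex sublevel set has positively curved boundary.
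\end{abstract}

\section{Introduction}

Consensus-based optimization (CBO) \cite{PTTM} addresses the problem
\[
\min_{x\in\R^d} f(x)
\]
with $N$ particles that use only values of $f$. The particles are perturbed by noise and attracted to the consensus point
\[
X^\alpha(\rho^N_t)=\sum_{i=1}^N w^i_tX^i_t,\qquad
w^i_t=\frac{e^{-\alpha f(X^i_t)}}{\sum_{j}e^{-\alpha f(X^j_t)}},
\]
where $\rho^N_t$ is their empirical measure. We consider three variants with additive noise \cite{FHKM,RKGF}, namely \textbf{$\delta$-CBO}, \textbf{consensus freezing} and \textbf{consensus hopping}:
\begin{align}
dX^i_t&=-s\lambda\big(X^i_t-X^\alpha(\rho^N_t)\big)dt+\sqrt s\,\delta\,dB^i_t,\tag{$\delta$-CBO}\\
dX^i_t&=-s\lambda\big(X^i_t-X^\alpha(\rho^N_{j\Delta t})\big)dt+\sqrt s\,\delta\,dB^i_t,\quad t\in[j\Delta t,(j+1)\Delta t),\tag{CF}\\
X^i_{k+1}&=X^\alpha(\rho^N_k)+\sigma\xi^i_{k+1},\quad \xi^i_k\sim\mathcal N(0,I_d)\text{ independent}.\tag{CH}
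\end{align}
In the first two we put $\sigma^2=\delta^2/(2\lambda)$, so that $\sigma$ is always the width of the swarm.

For large $\alpha$, the mean-field limits of these schemes converge to a Gaussian centered near the global minimizer $x^*$ \cite{FHKM}. Haug \cite{H} proved propagation of chaos for all three and deduced convergence guarantees for the freezing and hopping particle systems. These guarantees need a number of particles that grows exponentially with the time horizon. In an actual run, $N$ is chosen once. This leads to the question: \emph{Which point does a given swarm select in the long run, and how long does it take to find $x^*$?}

We answer it on the exponential scale for narrow swarms. The objective and the scheme are fixed, and
\[
\sigma\to0,\qquad N\to\infty,\qquad \alpha\sigma\to\infty .
\]
The objective is $C^2$ with bounded Hessian, has finitely many critical points, and is uniformly convex outside a compact set. The particle system is then ergodic, and we write $\pi$ for the equilibrium law of its empirical mean.

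Section \ref{sec:small} treats \emph{small swarms}, $N\sigma\to0$. Let $\Gamma(x)$ be the connected component of the level set of $f$ through $x$. There is a Lipschitz function $W$ with $\min W=0$ and
\[
\nabla W(x)=\frac{\nabla f(x)}{\max_{\Gamma(x)}|\nabla f|}\quad\text{for almost every }x.
\]
Theorem \ref{thm:eq} states that, in the sense of large deviations,
\[
\pi(dx)\approx\exp\Big(-c_h\frac N\sigma\,W(x)\Big)dx .
\]
The constant $c_h$ depends only on the scheme. For hopping it equals $\min_{a>0}a^{-1}\log(1/\Pp(\xi>a))\approx1.80$, with $\xi$ standard normal. Thus the swarm ranks wells by their width, measured at every height where the wall is steepest. Their depth plays no role, however large $\alpha$ is. Theorem \ref{thm:time} shows that the time to reach a ball around $x^*$ from the worst starting point is $\exp((c_hH^*+o(1))N/\sigma)$, where $H^*$ is the largest barrier of $W$ on the way to that ball. If $H^*>0$, then doubling $N$ within this regime squares the running time on the exponential scale.

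Section \ref{sec:large} treats \emph{large swarms}, $N\sigma\to\infty$ with $\log(N\alpha)\le\sigma^{-1/2}$, for objectives with a unique global minimizer. Theorem \ref{thm:large} gives an upper bound of the same form, with the same constant, for the landscape
\[
W_{\cC}(x)=\int_0^{f(x)}\frac{\one_{\cC}(v)}{\max_{\{f=v\}}|\nabla f|}\,dv .
\]
Here $\min f=0$, and $\cC$ is the set of levels $v$ at which $\{f\le v\}$ is convex with positively curved boundary. The bound is exact if $d\ge2$, $f$ has no local maximum, and almost every convex level belongs to $\cC$. Under these conditions only convex sublevel sets confine a large swarm on this scale.

The proofs start from the observation in \cite[Section 4.7]{H} that the coupling error of these schemes is a translation. The swarm is a translated cloud of independent Gaussian processes, and $f$ acts only on the translation. To push the cloud uphill, essentially all particles have to fluctuate together. To move it along a contour, one particle is enough. The cheapest ascent therefore crosses each contour at its steepest point, and this produces $W$. For large swarms, sending one particle far away is also cheap, and averaging with that particle lifts the swarm across nonconvex levels.

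The paper is organized as follows. Section \ref{sec:prelim} puts the schemes into a common form and collects the tools. Section \ref{sec:common} proves the estimates used in both regimes. Sections \ref{sec:small} and \ref{sec:large} contain the main theorems. One Gaussian estimate is proved in Appendix \ref{app}.

\subsection{Related Work}

Global convergence of particle CBO is commonly obtained by combining a mean-field analysis with propagation of chaos \cite{FKR,GHV,H}. Uniform-in-time propagation of chaos is known for rescaled CBO \cite{HK} and for classical CBO with weak noise \cite{GHKV}. For a clipped scheme with additive noise and vanishing steps, Bianchi, Dragomir and Priser \cite{BDP} prove error bounds for all times when $N$ is large in terms of $\alpha$. Fiedler and Borghi \cite{FB} give finite-horizon guarantees for hopping. Their explicit sample size contains the factor $\exp(r^2/(2\sigma^2))$, where $r$ bounds the initial distance to $x^*$. These results concern swarms that follow the mean-field dynamics. Our regimes include every $N\to\infty$ that is at most polynomial in $1/\sigma$, apart from the window $N\asymp1/\sigma$. We are not aware of an earlier identification of the equilibrium rate function or the running-time exponent in these regimes.

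The general framework is Freidlin--Wentzell theory \cite{FW}, in which the rate function of an irreversible system is usually available only as a variational problem. The reduction to the graph of contours is familiar from averaging \cite[Chapter 8]{FW}, although here it is caused by rare fluctuations rather than by a fast flow. Balance relations for rate functions of invariant measures appear in \cite{Puh}. The barrier $H^*$ is the analogue of Hajek's critical depth \cite{Haj}. For metastability of mean-field diffusions as $N\to\infty$, see \cite{Mon,Ban}.

In evolutionary computation, Cerf \cite{Cerf} used large deviations to show that certain genetic algorithms on finite spaces select the global optimum above a critical population size. Small-step limits of the $(1,\lambda)$ evolution strategy are studied in \cite{YRS}. The qualitative preference of mutating populations for broad optima is known as survival of the flattest \cite{Wilke}. For the eigenvalue description of persistence exponents, see \cite{AMZ}.

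\subsection*{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm. For $y=(y^1,\dots,y^N)\in(\R^d)^N$ and $p\in\R^d$ we put $\|y\|^2=\sum_i|y^i|^2$ and $p\cdot y=(p\cdot y^i)_{i\le N}$.
\item $\gamma$ is the standard Gaussian measure, in the dimension given by the context.
\item Limits are taken along a sequence of parameters $(N,\alpha,\sigma)$, and inequalities are asserted for all sufficiently late terms. Constants $c,C>0$ do not depend on these parameters.
\item $S=N/\sigma$. A quantity is \emph{negligible} if, for every $M$, it is eventually at most $e^{-MS}$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{The Interacting Particle Systems}

Fix $h\in[0,1]$. If $h>0$, the time set is $\T=h\mathbb N_0$ and
\begin{equation}\label{eq:disc}
X^i_{t+h}=X^i_t+h(X^\alpha_t-X^i_t)+\sigma\sqrt{h(2-h)}\,\xi^i_{t+h},\qquad X^\alpha_t:=X^\alpha(\rho^N_t).
\end{equation}
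This is (CH) for $h=1$, and (CF) observed at the freezing times for $h=1-e^{-s\lambda\Delta t}$. If $h=0$, then $\T=[0,\infty)$ and
\begin{equation}\label{eq:cont}
dX^i_t=(X^\alpha_t-X^i_t)\,dt+\sigma\sqrt2\,dB^i_t ,
\end{equation}
which is $\delta$-CBO after a linear time change. From now on the letters $s$ and $\lambda$ are free.

For $h>0$ we write $\int_s^t g_u\,du=h\sum_{u\in\T,\,s\le u<t}g_u$ and $\partial_tg_t=(g_{t+h}-g_t)/h$. We put $r_t=(1-h)^{t/h}$ for $h>0$ and $r_t=e^{-t}$ for $h=0$, so that $r_0=1$, $r_t\le e^{-t}$ and $\int_0^\infty r_t\,dt=1$. The \emph{grid} is $\G=\T$ for $h>0$ and $\G=\mathbb N_0$ for $h=0$. Its mesh is $\Delta\le1$. Times are rounded to the grid where necessary.

Let $Y^i$ solve \eqref{eq:disc} or \eqref{eq:cont} with $X^\alpha=0$ and $\sigma=1$. These processes are independent and reversible with respect to $\gamma$, with correlation $r_t$ and transition operators $P_t$. The particle system is solved by
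\begin{equation}\label{eq:m}
X^i_t=m_t+\sigma Y^i_t,\qquad \partial_tm_t=X^\alpha_t-m_t=\sigma\sum_iw^i_tY^i_t .
\end{equation}
The \emph{state} $(m_t,Y_t)$ is a Feller Markov process. We denote its transition kernels by $\mathcal P_t$ and its filtration by $(\mathcal F_t)$.

\begin{definition}
A \textbf{run} is a solution of \eqref{eq:m} with $Y_0\sim\gamma$, where $m_0$ may depend on $Y_0$. The run is \textbf{started at $x$} if $m_0=x$, so that the particles are initially independent with law $\mathcal N(x,\sigma^2I_d)$.
\end{definition}

We always assume that $\sigma\to0$, $N\to\infty$, $\alpha\sigma\to\infty$, and that one of the following holds:
\begin{align}
&N\sigma\to0,\tag{S}\label{S}\\
&N\sigma\to\infty\quad\text{and}\quad\log(N\alpha)\le\sigma^{-1/2}.\tag{L}\label{L}
\end{align}
In both cases $N+\log(1/\sigma)=o(S)$. Under \eqref{S} we have $S=o(\sigma^{-2})$. Under \eqref{L} we have $\sigma^{-2}+\log\alpha=o(S)$ and $\log N=o(\alpha)$.

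\subsection{Assumptions on the Objective}

Throughout the paper we assume:
\begin{itemize}
\item[\textbf{A1}] $f\in C^2(\R^d)$ has bounded Hessian, and $\nabla^2f\ge\mu I_d$ outside a compact set for some $\mu>0$. We normalize $\min f=0$.
\item[\textbf{A2}] $f$ has finitely many critical points.
\end{itemize}
By A1, both $f(x)$ and $|\nabla f(x)|^2$ are comparable to $|x|^2$ for large $x$.

A \emph{contour} is a connected component $\Gamma$ of $\{f=v\}$ for a regular value $v$. We put
\[
G(\Gamma)=\max_\Gamma|\nabla f| .
\]
By the Jordan--Brouwer theorem, $\R^d\setminus\Gamma$ has two components. We call $\Gamma^+$ the one into which $\nabla f$ points and $\Gamma^-$ the other. The union of all contours is open, has full measure, and has finitely many components, which we call \emph{cylinders}. The gradient flow identifies each cylinder with the product of a contour and an interval of levels.

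Let $D$ be Lipschitz and constant on each contour. On each cylinder $D=J(f)$ with $J$ locally Lipschitz. We write $D'(\Gamma)=J'(v)$ for the contour $\Gamma$ of that cylinder at level $v$. Statements about $D'(\Gamma)$ refer to the contours of almost every level.

\begin{lemma}\label{lem:area}
For such $D$, every $x$ and almost every $y$,
\[
D(y)-D(x)=\int_0^\infty\sum_{\Gamma\subset\{f=v\}}D'(\Gamma)\big(\one_{\Gamma^+}(y)-\one_{\Gamma^+}(x)\big)\,dv .
\]
\end{lemma}
\begin{proof}
For almost every $y$, the segment $z_t=x+t(y-x)$, $0\le t\le1$, lies in the cylinders for almost every $t$. Put $g(t)=f(z_t)$. The chain rule and the one-dimensional area formula give
\[
D(y)-D(x)=\int\sum_{t:\,g(t)=v}D'(\Gamma(z_t))\operatorname{sign}g'(t)\,dv .
\]
For almost every $v$ the crossings are transversal. The signed number of crossings of $\Gamma$ is then $\one_{\Gamma^+}(y)-\one_{\Gamma^+}(x)$.
\end{proof}

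\begin{definition}
The \textbf{width landscape} of $f$ is the Lipschitz function $W$ that is constant on each contour and satisfies $W'(\Gamma)=1/G(\Gamma)$ and $\min W=0$.
\end{definition}

It is unique by Lemma \ref{lem:area}. Its existence is part of Theorem \ref{thm:eq}. In dimension one, $dW/dx=\operatorname{sign}f'(x)$.

\subsection{Tools from Probability Theory}

Let $\one_a$ denote multiplication by $\one_{(a,\infty)}$ on $L^2(\R,\gamma)$. The \emph{persistence exponent} is
\[
\theta(a)=\begin{cases}-h^{-1}\log\|\one_aP_h\one_a\|_{\rm op},&h>0,\\[2pt]
\inf\big\{\int|\varphi'|^2d\gamma:\ \varphi\in C_c^\infty(a,\infty),\ \int\varphi^2d\gamma=1\big\},&h=0.\end{cases}
\]
For $h=1$ it equals $-\log\gamma((a,\infty))$. The constant in our theorems is
\begin{equation}\label{eq:ch}
c_h=\inf_{a>0}\frac{\theta(a)}a .
\end{equation}
We check in Appendix \ref{app} that $0<c_h<\infty$.

\begin{lemma}\label{lem:gauss}
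For every run the following hold.
\begin{enumerate}
\item[(a)] $\E\exp(\frac18\int_0^t\|Y_u\|^2du)\le e^{dNt/4}$ and $\E\exp(\frac18\|Y_t\|^2)\le e^{dN/4}$.
\item[(b)] If $B\in\mathcal F_s$ and $B'$ depends only on $(Y_u)_{u\ge s+t}$, then $\Pp(B\cap B')\le(\Pp(B)\Pp(B'))^{1/(1+e^{-t})}$.
\item[(c)] For each nonempty bounded open convex $K\subset\R^d$ there are $\theta_K<\infty$ and $c>0$ with $\Pp(Y^1_u\in K\ \forall u\le t)\ge ce^{-\theta_Kt}$ for all $t$. Given a unit vector $e$ and $a,\eps>0$, one can choose $K\subset\{y:y\cdot e>a\}$ with $\theta_K\le\theta(a)+\eps$.
\item[(d)] For every deterministic Lipschitz path $g$,
\[
\Pp\big(|Y^1_u-g_u|<1\ \forall u\le t\big)\ge\exp\Big(-C(1+t)-|g_0|^2-\int_0^t|\partial_ug_u+g_u|^2du\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The covariance operator of $Y$ on $L^2([0,t))$ has norm at most $2$ and trace $dNt$. Diagonalize it and use $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. The second bound follows in the same way.

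(b) Nelson's inequality \cite{Nel} states that $\langle g,P_tg'\rangle\le\|g\|_{L^{1+r}}\|g'\|_{L^{1+r}}$ for $r\ge r_t$, in every dimension. Apply it to $g=\Pp(B\,|\,Y_s=\cdot)$ and $g'=\Pp(B'\,|\,Y_{s+t}=\cdot)$, which take values in $[0,1]$.

(c) Let $\varphi\in C_c^\infty(K)$ have norm one in $L^2(\gamma)$, and let $P^K_t$ be the semigroup killed outside $K$. The probability is at least $\|\varphi\|_\infty^{-2}\langle\varphi,P_t^K\varphi\rangle$. By the spectral theorem and Jensen's inequality, the inner product is at least $\langle\varphi,P_h\varphi\rangle^{t/h}$ for $h>0$, and at least $\exp(-t\int|\nabla\varphi|^2d\gamma)$ for $h=0$. Any $\varphi\ge0$ gives the first claim. For the second, take a nearly optimal test function of $y\cdot e$ and cut it off outside a large ball.

(d) By the Cameron--Martin formula and Jensen's inequality, shifting a symmetric event by $g$ multiplies its probability by at least $e^{-E/2}$, where $E=|g_0|^2+(2-h)^{-1}\int_0^t|\partial_ug+g|^2du$. Combine this with (c).
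\end{proof}

We next define a majorant for the consensus average. Given $k\le N$, partition $\{1,\dots,N\}$ into groups $Q$ with $k\le|Q|\le2k$, and put
\[
\Psi(z)=\frac1N\sum_Q|Q|\min_{i\in Q}z_i,\qquad z\in\R^N .
\]
This function is positively homogeneous and commutes with the addition of constants. It satisfies
\begin{equation}\label{eq:psi}
|\Psi(z)-\Psi(z')|\le\frac{2k}N\sum_i|z_i-z_i'|,\qquad\text{and hence}\qquad|\Psi(p\cdot y)|\le2k|p|\frac{\|y\|}{\sqrt N}.
\end{equation}
The following estimate supplies the sharp constant in all our upper bounds. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:key}
Let $0<\kappa_0\le\kappa<c_h$. There are $k\in\mathbb N$ and $\eta,C>0$ such that
\[
\Xi(y)=\sup_{\kappa_0\le|p|\le\kappa}\Psi(p\cdot y)+\eta\Big(1+\frac{\|y\|^2}N\Big)
\]
satisfies, for all large $N$, every run and every $u\ge0$,
\[
\Pp\Big(\sup_{t\in\T}\int_0^t\Xi(Y_s)\,ds\ge u\Big)\le e^{CN-Nu}.
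\]
\end{lemma}

Finally, let $\mu$ denote a sequence of measures on $\R^d$ with mass at most $e^{CS}$. Every subsequence has a further subsequence along which, for some lower semicontinuous $I$,
\begin{equation}\label{eq:ldp}
\liminf\frac1S\log\mu(O)\ge-\inf_OI,\qquad\limsup\frac1S\log\mu(K)\le-\inf_KI
\end{equation}
for all open $O$ and compact $K$; see \cite[Section 4.1.2]{DZ}. We call $I$ a \emph{subsequential rate function}. The \emph{large deviation principle} means that \eqref{eq:ldp} holds along the full sequence for all open $O$ and closed $K$.

\section{The Cost of Moving a Swarm}\label{sec:common}

We first bound the probability of an ascent from above. We then construct motions of the swarm that give matching lower bounds.

\subsection{Upper Bounds}

\begin{definition}
A \textbf{barrier} is a locally Lipschitz function $\phi:\R^d\to\R$, together with levels $a<b\le\infty$, with the following property. There are $0<\kappa_0\le\kappa<c_h$ such that, for each fixed group size $k$ and almost every $t$,
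\begin{align}
\partial_t\phi(m_t)&\le\sigma\sup_{\kappa_0\le|p|\le\kappa}\Psi(p\cdot Y_t)+o(\sigma)\big(1+\|Y_t\|^2/N\big)&&\text{if }a\le\phi(m_t)\le b,\label{B1}\\
\partial_t\phi(m_t)&\le o(1)\big(1+\|Y_t\|^2/S\big)&&\text{if }\phi(m_t)\le b.\label{B2}
\end{align}
The terms $o(\cdot)$ are deterministic and do not depend on the state.
\end{definition}

With $k$ and $\Xi$ from Lemma \ref{lem:key}, the right side of \eqref{B1} is eventually at most $\sigma\Xi(Y_t)$.

An \emph{upcrossing} is a pair of times $s<t$ with $\phi(m_s)\le a$, $\phi(m_t)\ge b$, and $a<\phi(m_u)<b$ for $s<u<t$. For $j\in\G$, let $U_j$ be the event that there is an upcrossing with $j-\Delta\le s<j$.

\begin{lemma}\label{lem:cross}
Consider a barrier with $b<\infty$, and let $0<\eps<b-a$. Uniformly over runs, $j\in\G$ and $B\in\mathcal F_j$,
\[
\Pp(B\cap U_j)\le e^{-(b-a-3\eps)S}\,\Pp\big(B\cap\{a\le\phi(m_j)\le a+\eps\}\big)+\text{negligible}.
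\]
\end{lemma}
\begin{proof}
Fix $t_0\in\G$. By Lemma \ref{lem:gauss}(a), the integral of the right side of \eqref{B2} from $j-\Delta$ to $j+t_0$ is at most $\eps$, except on an event of negligible probability. Outside that event, an upcrossing counted by $U_j$ is unfinished at time $j+t_0$, and both $\phi(m_j)$ and $\phi(m_{j+t_0})$ lie in $[a,a+\eps]$. By \eqref{B1}, it can then be completed only if
\[
\sigma\sup_t\int_{j+t_0}^t\Xi(Y_u)\,du\ge b-a-\eps .
\]
By Lemma \ref{lem:key}, this event has probability at most $e^{-(b-a-2\eps)S}$. Now apply Lemma \ref{lem:gauss}(b) and the inequality $x^{1/(1+r)}\le e^{\eps S}x+e^{-\eps S/r}$, valid for $x\ge0$, with $r=e^{-t_0}$. Since $t_0$ is arbitrary, the remainder is negligible.
\end{proof}

Let $\cC$ be the set of regular values $v>0$ for which $\{f\le v\}$ is convex and $\nabla^2f$ is positive definite on every tangent space of $\{f=v\}$.

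\begin{lemma}\label{lem:barriers}
Let $0<\kappa<c_h$.
\begin{enumerate}
\item[(a)] For large $u_0$ and small $\eps_0>0$, the function $\phi=\eps_0\sqrt{\max(f,u_0)}$ is a barrier with $a=\eps_0\sqrt{2u_0}$ and $b=\infty$.
\item[(b)] Let $v_1\in\cC$, let $v_2>v_1$ be close enough to $v_1$, and let $G$ be the maximum of $|\nabla f|$ on $\{v_1\le f\le v_2\}$. There is a barrier with $a=\kappa v_1/G$ and $b=\kappa v_2/G$ such that $\phi-\kappa v/G$ has the sign of $f-v$ for all $v$ near $[v_1,v_2]$.
\item[(c)] Assume \eqref{S}. Let $v_1<v_2$ be levels of one cylinder, and let $G$ be the maximum of $|\nabla f|$ on the closed band of the cylinder between them. Let $\chi$ be smooth and nondecreasing, equal to $\kappa v/G$ near $[v_1,v_2]$, and constant near both ends of the cylinder's interval of levels. Extend $\chi(f)$ from the cylinder to $\R^d$ by the corresponding constants on its two sides. This extension is a barrier with $a=\kappa v_1/G$ and $b=\kappa v_2/G$.
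\end{enumerate}
\end{lemma}
\begin{proof}
We drop the time index. Put $f_i=f(X^i)$, $\bar f=\Psi((f_i)_i)$ and $\psi=\sigma\Psi(\nabla f(m)\cdot Y)$. Jensen's inequality over the groups gives $\sum_ie^{-\alpha f_i}\ge\frac N{2k}e^{-\alpha\bar f}$. Hence $w^i\le\frac{2k}Ne^{-\alpha(f_i-\bar f)}$. Together with Taylor's formula and \eqref{eq:psi}, this yields
\begin{equation}\label{eq:laplace}
\sum_iw^i(f_i-\bar f)_+\le\frac k\alpha,\qquad\bar f\le f(m)+\psi+C\sigma^2\frac{\|Y\|^2}N .
\end{equation}
Suppose that $F$ is convex, $\Theta$ is nondecreasing and Lipschitz, $F\le\Theta(f)$ on $\R^d$, and $F(m)=\Theta(f(m))$. Convexity, \eqref{eq:m} and \eqref{eq:laplace} give
\begin{equation}\label{eq:drift}
\partial_tF(m)\le\sum_iw^i\Theta(f_i)-F(m)\le\Theta(f(m)+\psi)-\Theta(f(m))+C\Big(\sigma^2\frac{\|Y\|^2}N+\frac1\alpha\Big).
\end{equation}
The last term is an admissible error in \eqref{B1} and \eqref{B2}, because $\alpha\sigma\to\infty$. For \eqref{B2} we also use $\sigma\|Y\|/\sqrt N\le\sqrt\sigma(1+\|Y\|^2/S)$.

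(a) Take $\Theta=\max(\cdot,u_0)$ and $F=\Theta(f)$. For large $u_0$ the function $F$ is locally convex, hence convex. By concavity of the square root, $\partial_t\phi\le\eps_0\partial_tF/(2\sqrt F)$. Since $\psi^2\le CF(m)\sigma^2\|Y\|^2/N$, we obtain \eqref{B2}. If $f(m)\ge2u_0$, then
\[
\Theta(f(m)+\psi)-\Theta(f(m))\le\psi+\psi^2/f(m).
\]
This gives \eqref{B1} with $p=\eps_0\nabla f(m)/(2\sqrt{f(m)})$. The norm of $p$ is bounded away from zero, and it is at most $\kappa$ if $\eps_0$ is small.

(b) For large $\lambda$, the matrix $\nabla^2f+\lambda\nabla f\nabla f^\top$ is positive definite near $\{f=v_1\}$. So, for small $\eps>0$, the function $\exp(\lambda\max(f,v_1-\eps))$ is convex and Lipschitz on a convex neighborhood of $\{f\le v_1\}$ that contains $\{f\le v_1+2\eps\}$. Extend it to a convex Lipschitz function $F$ on $\R^d$. By convexity, $F>e^{\lambda(v_1+\eps)}$ on $\{f>v_1+\eps\}$.

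Let $\Theta(v)=\exp(\lambda\max(v,v_1-\eps))$ for $v\le v_1+\eps$, and continue $\Theta$ affinely with a large slope. Since $f$ grows quadratically, we have $F\le\Theta(f)$ everywhere, with equality on $\{f\le v_1+\eps\}$. Take $v_2<v_1+\eps$ and $\phi=\frac\kappa{\lambda G}\log F$. Then \eqref{eq:drift} and concavity of the logarithm give \eqref{B2}. For $v\in[v_1,v_2]$ we have $\Theta(v+\psi)-\Theta(v)\le\lambda\Theta(v)\psi+C\psi^2$. This gives \eqref{B1} with $p=\kappa\nabla f(m)/G$.

(c) The function $\phi$ is $C^2$, and its gradient is a bounded, compactly supported, nonnegative multiple of $\nabla f$. Taylor's formula gives
\[
\partial_t\phi(m)\le\nabla\phi(m)\cdot(X^\alpha-m)+C\sigma^2\|Y\|^2,\qquad
\nabla f(m)\cdot(X^\alpha-m)\le\sum_iw^if_i-f(m)+C\sigma^2\|Y\|^2 .
\]
By \eqref{eq:laplace}, $\partial_t\phi(m)\le\sigma\Psi(\nabla\phi(m)\cdot Y)+C(\sigma^2\|Y\|^2+1/\alpha)$. Under \eqref{S} we have $\sigma^2\|Y\|^2=o(\sigma)\|Y\|^2/N$, so both conditions hold.
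\end{proof}

\begin{proposition}\label{prop:erg}
For all late terms of the parameter sequence there is a stationary run, and the particle system converges in total variation to a unique invariant measure from every initial law. Consider this stationary run, or a run started at a fixed point. For every $M$ there is $R$ such that $\sup_t\Pp(|m_t|>R)\le e^{-MS}$.
\end{proposition}
\begin{proof}
Use the barrier of Lemma \ref{lem:barriers}(a) and a run started at $x$. Put $a'=\max(a,\phi(x))$. By \eqref{eq:psi}, $\sigma\Xi(y)\ge\frac\eta2\|y\|^2/S-C\sigma$. So the right side of \eqref{B2} is at most $\sigma\Xi(Y_t)+o(1)$. Starting from the last time before $t$ at which $\phi\le a'$, and using \eqref{B2} for the first step if $h>0$, we get
\[
\phi(m_t)\le a'+1+\sigma\sup_{s\le t}\int_s^t\Xi(Y_u)\,du .
\]
Reversibility of $Y$ and Lemma \ref{lem:key} give $\Pp(\phi(m_t)>a'+1+u)\le e^{CN-Su}$ for all $t$ and $u\ge0$. The Krylov--Bogoliubov theorem now provides a stationary run with the same bound.

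The transition probabilities of $(X^1,\dots,X^N)$ over one grid step are all equivalent to Lebesgue measure. For $h=0$ this follows from Girsanov's theorem, since the drift has linear growth. By Doob's theorem \cite{KS}, a Markov chain with mutually equivalent transition probabilities and an invariant probability measure converges to that measure in total variation from every initial law.
\end{proof}

Let $\pi$ be the law of $\frac1N\sum_iX^i$ under the invariant measure. The empirical mean differs from $m$ by at most $\sigma\|Y\|/\sqrt N$. By Lemma \ref{lem:gauss}(a), this exceeds any fixed $\eps>0$ with negligible probability. It therefore suffices to prove large deviation bounds for the stationary law of $m$.

\subsection{Lower Bounds}

Put $\varrho=(N\sigma)^{1/4}$ under \eqref{S} and $\varrho=\sigma^{1/4}$ under \eqref{L}. A state is \emph{clustered} if $\sigma\max_i|Y^i|\le\varrho$. In a run, the probability that the state at a given time is not clustered is at most $CNe^{-\varrho^2/(8\sigma^2)}$. This tends to zero under \eqref{L} and is negligible under \eqref{S}.

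\begin{definition}
A point $x$ \textbf{leads to} a compact set $K$ \textbf{at cost $c$} if, for every $\eps>0$, there are $\rho>0$ and positive grid times $t=O(1/\sigma)$ with the following property. Uniformly over clustered initial states with $|m_0-x|<\rho$,
\[
\Pp\big(\operatorname{dist}(m_t,K)\le\eps\text{ and }(m_t,Y_t)\text{ is clustered}\big)\ge e^{-(c+o(1))S}.
\]
\end{definition}

Given an initial state, let $\hat Y$ be a stationary process driven by the same noise as $Y$, with an independent initial value. Then
\begin{equation}\label{eq:fresh}
Y_u=\hat Y_u+r_u(Y_0-\hat Y_0).
\end{equation}

\begin{lemma}\label{lem:moves}
Let $x\in\R^d$ and $s>0$.
\begin{enumerate}
\item[(a)] For $K$ as in Lemma \ref{lem:gauss}(c), the point $x$ leads to $x+s\overline K$ at cost $s\theta_K$.
\item[(b)] If $|e|=1$ and $\nabla f\cdot e<0$ on the segment $[x,x+se]$, then $x$ leads to $\{x+se\}$ at cost $0$.
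\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $t=s/\sigma$, and require $\hat Y^i_u\in K$ for all $i$ and all $u\le t$. This has probability at least $(ce^{-\theta_Kt})^N=e^{-(s\theta_K+o(1))S}$. Whatever the weights are, \eqref{eq:m}, \eqref{eq:fresh} and convexity show that $m_t-m_0$ lies within $o(1)$ of $s\overline K$. The final state is clustered by \eqref{eq:fresh}.

(b) Put $\ell=\log N$ and $t=s/(\sigma\ell)$. For $u\le t$, require $|\hat Y^1_u-\ell e|<1$, and $|\hat Y^i_u|<1$ for $i\ge2$. By Lemma \ref{lem:gauss}(d), this has probability at least $e^{-C(N+\ell^2)(1+t)}=e^{-o(S)}$.

In both regimes $\sigma\ell\log(1/\sigma)\to0$. So $m$ moves by $o(1)$ up to time $\log(1/\sigma)$. After that time, $|Y^1_u-\ell e|\le2$ and $|Y^i_u|\le2$ for $i\ge2$. As long as $m_u$ is near the segment, it follows that $f(X^i_u)-f(X^1_u)\ge c\sigma\ell$ for $i\ge2$. Hence
\[
1-w^1_u\le Ne^{-c\alpha\sigma\log N}\to0,\qquad\partial_um_u=\sigma\ell\,(e+o(1)).
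\]
For small $\rho$, the point $m_u$ therefore stays near the segment, and $m_t=m_0+se+o(1)$. The final state is clustered because $\sigma(\ell+2)\le\varrho$.
\end{proof}

\begin{proposition}\label{prop:rate}
Let $\nu$ be a sequence of measures on states, with mass at most $e^{CS}$ and with $\nu\mathcal P_t\le e^{\sigma t}\nu$ for $t\in\G$. Let $I\not\equiv\infty$ be a subsequential rate function of $B\mapsto\nu(m\in B,\ \text{clustered})$.
\begin{enumerate}
\item[(a)] If $x$ leads to $K$ at cost $c$, then $\min_KI\le I(x)+c$.
\item[(b)] $I$ is $c_h$-Lipschitz and constant on each contour, and $0\le I'(\Gamma)\le c_h/G(\Gamma)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By the hypothesis on $\nu$ and \eqref{eq:ldp}, the minimum of $I$ on the closed $\eps$-neighborhood of $K$ is at most $I(x)+c$. Let $\eps\to0$ and use lower semicontinuity.

(b) Let $y=x+se$ with $|e|=1$. Apply (a) and Lemma \ref{lem:moves}(a) to the ball $K$ of radius $1/2$ around $e$. By rotation invariance, $\theta_K$ can be chosen independently of $e$. We obtain $x_1$ with $|x_1-y|\le|x-y|/2$ and $I(x_1)\le I(x)+C|x-y|$. Iteration and lower semicontinuity give $I(y)\le I(x)+2C|x-y|$. So $I$ is finite and Lipschitz.

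Suppose $I$ is differentiable at $x$ with $\nabla I(x)=|\nabla I(x)|e$. Choose $K\subset\{y:y\cdot e>a\}$ as in Lemma \ref{lem:gauss}(c), and let $s\to0$ in $\min_{x+s\overline K}I\le I(x)+s\theta_K$. This gives $a|\nabla I(x)|\le\theta(a)+\eps$ for all $a,\eps>0$. Hence $I$ is $c_h$-Lipschitz.

By Lemma \ref{lem:moves}(b), $\nabla I(x)\cdot e\le0$ whenever $\nabla f(x)\cdot e<0$. So $\nabla I$ is almost everywhere a nonnegative multiple of $\nabla f$. Using local coordinates in which $f$ is the last coordinate, we see that $I$ is a nondecreasing function of $f$ on each cylinder. Evaluating $|\nabla I|$ at a steepest point of $\Gamma$ gives $I'(\Gamma)G(\Gamma)\le c_h$.
\end{proof}

\section{Small Swarms}\label{sec:small}

In this section we assume \eqref{S}. We show that the upper bound on $I'(\Gamma)$ in Proposition \ref{prop:rate} is attained by comparing the numbers of ascents and descents through a thin band. The same comparison gives both the equilibrium and the running time.

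Consider the stationary run or a run started at a fixed point. Let $\Lambda>0$, and let $\zeta\le e^{\Lambda S}$ be a stopping time with values in $\G$. Define the discounted occupation measure
\begin{equation}\label{eq:occ}
\nu=\sum_{j\in\G}\E\big[\omega_j\,\delta_{(m_j,Y_j)}\big],\qquad\omega_j=e^{-\sigma(j-\zeta)_+}.
\end{equation}
The weights are adapted and nonincreasing, and $\omega_j\le e^{\sigma t}\omega_{j+t}$. Therefore $\nu\mathcal P_t\le e^{\sigma t}\nu$. The weights are also bounded by deterministic numbers whose sum is $e^{(\Lambda+o(1))S}$. It follows that the states that are not clustered have negligible mass. By Proposition \ref{prop:erg}, the mass of $\{|m|>R\}$ is at most $e^{-MS}$ for any given $M$ if $R$ is large. The total mass is at least one, so Proposition \ref{prop:rate} applies to every subsequential rate function $I$ of the $m$-marginal of $\nu$.

\begin{lemma}\label{lem:balance}
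We have $I'(\Gamma)=c_h/G(\Gamma)$ if $I<0$ on $\Gamma$. The same holds if the run is started at a point of $\Gamma^-$.
\end{lemma}
\begin{proof}
Write $I=J(f)$ on the cylinder of $\Gamma$. Let $v_1$ be the level of $\Gamma$, and take $v_1<v_2<v_3$ close to each other. Use the barrier of Lemma \ref{lem:barriers}(c) for $v_1,v_2$. Apply Lemma \ref{lem:cross} to the events $B=\{\omega_j>u\}$, integrate in $u$, and sum over $j$. Since $J$ is nondecreasing and $\eps$ is arbitrary, we get
\begin{equation}\label{eq:up}
\mathsf U:=\sum_{j\in\G}\E[\omega_j\one_{U_j}]\le e^{-(J(v_1)+b-a-o(1))S}.
\end{equation}

Choose a point of the cylinder at level $v_3$. If $v_3-v_1$ is small, the segment from this point in the direction of steepest descent reaches a level below $v_1$ inside the cylinder and satisfies the hypothesis of Lemma \ref{lem:moves}(b). Hence there are grid times $t=O(1/\sigma)$ with
\begin{equation}\label{eq:down}
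\mathsf D:=\sum_{j\in\G}\E\big[\omega_j\one\{\phi(m_j)\ge b,\ \phi(m_{j+t})\le a\}\big]\ge e^{-(J(v_3)+o(1))S}.
\end{equation}

Split the sum $\mathsf D$ into its $O(1/\sigma)$ residue classes modulo $t$. Suppose that $j'<j$ are consecutive indices of one class for which the indicator equals one. Then $U_i$ occurs for some $i\in(j'+t,j]$, and $\omega_i\ge\omega_j$. These indices $i$ are distinct within the class. If $\phi(m_0)\le a$, the first index of the class is also preceded by an upcrossing. Consequently
\[
\mathsf D\le\frac C\sigma\big(\mathsf U+\Pp(\phi(m_0)>a)\big).
\]
Insert \eqref{eq:up} and \eqref{eq:down}, and let $v_3\downarrow v_2$. We obtain
\[
J(v_2)\ge\min\big\{J(v_1)+\kappa(v_2-v_1)/G,\ 0\big\}.
\]
If the run is started in $\Gamma^-$, the entry $0$ is absent. If $J(v_1)<0$, that entry is irrelevant for $v_2$ close to $v_1$. Letting $v_2\downarrow v_1$ and then $\kappa\uparrow c_h$ gives $J'(v_1)\ge c_h/G(\Gamma)$. The reverse inequality is Proposition \ref{prop:rate}(b).
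\end{proof}

\subsection{The Equilibrium}

\begin{theorem}\label{thm:eq}
Let $f$ satisfy A1 and A2. Then the width landscape $W$ exists, is $1$-Lipschitz, and tends to infinity at infinity. Let $h\in[0,1]$, and suppose that $N\to\infty$, $N\sigma\to0$ and $\alpha\sigma\to\infty$. Then $\pi$ satisfies the large deviation principle with speed $N/\sigma$ and rate function $c_hW$. In particular, for every nonempty open set $O$,
\[
\lim\frac\sigma N\log\pi(O)=-c_h\inf_OW .
\]
\end{theorem}
\begin{proof}
Let $I$ be a subsequential rate function of the stationary law of $m$. By Proposition \ref{prop:erg}, the upper bound in \eqref{eq:ldp} extends to closed sets, $I$ tends to infinity at infinity, and $\min I=0$.

Use the stationary run and $\zeta=e^{\Lambda S}$ in \eqref{eq:occ}. Then $\nu$ is $e^{(\Lambda+o(1))S}$ times the stationary law, so its rate function is $I-\Lambda$. By Proposition \ref{prop:rate}, $I$ is $c_h$-Lipschitz and constant on contours. By Lemma \ref{lem:balance}, $I'(\Gamma)=c_h/G(\Gamma)$ wherever $I<\Lambda$. Since $\Lambda$ is arbitrary, $I/c_h$ has the defining properties of $W$. By uniqueness, $I$ does not depend on the subsequence. The last assertion follows from the continuity of $W$.
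\end{proof}

\begin{example}\label{ex}
Let $|z|=1$, $0<\rho<1/3$ and $D>1/2$, and put, up to an additive constant,
\[
f(x)=\tfrac12|x|^2-D\big(1-|x-z|^2/\rho^2\big)_+^3 .
\]
All critical points lie on the line through $0$ and $z$, and A1 and A2 hold. The global minimizers lie in the ball $B(z,\rho)$, and $f(0)-\min f\ge D-1/2$. On $\{|x|<1-\rho\}$ and on $\{|x|>1+\rho\}$ the contours are spheres, and $W$ increases radially with slope one. Since $W$ is $1$-Lipschitz, $W\ge W(0)+1-3\rho$ on $\{|x|\ge1-\rho\}$. So $0$ is the only minimizer of $W$, and $\pi$ concentrates there for every depth $D$. This remains true however fast $\alpha$ grows.
\end{example}

\subsection{The Running Time}

Let $A$ be an open ball, for instance a small ball around a global minimizer. Let
\[
T_A=\inf\{t\in\T:\ X^i_t\in A\text{ for some }i\}.
\]
Define
\[
H(x)=\inf_g\max_{0\le t\le1}W(g_t)-W(x),\qquad H^*=\max_{x\in\R^d}H(x),
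\]
where $g$ ranges over continuous paths from $x$ to $\overline A$. The function $H$ is Lipschitz. It vanishes for large $x$, because $W$ decreases along gradient descent for $f$ and tends to infinity. So the maximum is attained.

\begin{theorem}\label{thm:time}
Under the assumptions of Theorem \ref{thm:eq}, consider the run started at $x$. For every $\eps>0$,
\[
\Pp\Big(c_hH(x)-\eps\le\frac\sigma N\log(1+T_A)\le c_hH^*+\eps\Big)\longrightarrow1 .
\]
In particular, if $x$ maximizes $H$, then $\frac\sigma N\log(1+T_A)\to c_hH^*$ in probability.
\end{theorem}
\begin{proof}
The supremum of $|Y^i|$ over a unit time interval has Gaussian tails, and $S=o(\sigma^{-2})$. So, for every $\Lambda$, a union bound gives
\begin{equation}\label{eq:together}
\sup_{t\le e^{\Lambda S}}\max_i|X^i_t-m_t|\to0\quad\text{in probability.}
\end{equation}

\emph{Upper bound.} Changing the radius of $A$ by $\eps$ changes $H^*$ by at most $\eps$. By \eqref{eq:together}, it therefore suffices to bound the first grid time at which $m_j\in A$. Let $\zeta$ be the minimum of this time and $e^{\Lambda S}$, where $\Lambda>c_hH^*+\eps$. Let $I$ be a subsequential rate function for \eqref{eq:occ}. Since $\nu(m\in A)\le C/\sigma$, we have $I\ge0$ on $\overline A$.

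By Lemma \ref{lem:balance}, $I-c_hW$ has zero gradient almost everywhere on the open set $\{I<0\}$, so it is constant on each component. Suppose $I(z)<0$. Follow any path from $z$ to $\overline A$ up to its first point $y$ with $I(y)=0$. Then $-I(z)=c_h(W(y)-W(z))$. Optimizing over paths gives $I(z)\ge-c_hH(z)\ge-c_hH^*$. Hence the total mass of $\nu$ is at most $e^{(c_hH^*+o(1))S}$. This mass bounds $\E\zeta$, and Markov's inequality gives the claim.

\emph{Lower bound.} We may assume $H(x)>0$. Choose $\Lambda$ and $H'$ with $0<\Lambda<c_hH'<c_hH(x)$, and take $\zeta=e^{\Lambda S}$. Every subsequential rate function for \eqref{eq:occ} satisfies $I\ge-\Lambda$. Put $D=I-c_hW$. By Proposition \ref{prop:rate}, $D'(\Gamma)\le0$. By Lemma \ref{lem:balance}, $D'(\Gamma)=0$ if $x\in\Gamma^-$. So every term in Lemma \ref{lem:area} is nonnegative, and
\[
I(y)\ge c_h(W(y)-W(x))-\Lambda\qquad\text{for all }y.
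\]
It follows that $\nu(W(m)\ge W(x)+H')\to0$. With probability tending to one, $W(m_j)<W(x)+H'$ at all grid times up to $e^{\Lambda S}$. Suppose that a particle visits $A$ before that time. Join the preceding points $m_j$ and the position of that particle by segments. By \eqref{eq:m} and \eqref{eq:together}, these segments have length $o(1)$. We obtain a path from $x$ to $A$ on which $W\le W(x)+H'+o(1)$. This contradicts $H'<H(x)$.
\end{proof}

\section{Large Swarms}\label{sec:large}

In this section we assume \eqref{L} and that $f$ has a unique global minimizer $x^*$. A macroscopic excursion of one particle has probability of order $e^{-C/\sigma^2}=e^{-o(S)}$, so it now has cost zero. Such an excursion can bring the swarm to $x^*$, and it can also lift the swarm. We treat these two effects in turn.

\begin{lemma}\label{lem:return}
For $R,v>0$ there are $t_1\in\G$ and $C$ such that $\Pp(f(m_{t_1})\le v)\ge e^{-C/\sigma^2}$ from every initial state with $|m_0|\le R$ and $\sigma\min_i|Y^i_0|\le1$.
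\end{lemma}
\begin{proof}
Suppose that $\sigma|Y^1_0|\le1$. Let $\tilde\Pp$ be the law of the system in which $X^\alpha_t$ is replaced by $x^*$ in the equation of particle $1$ only. We still define $m$ by $\partial_tm=X^\alpha-m$. Then $\tilde\E f(X^1_t)\le C(e^{-2t}+\sigma^2)$.

Choose $\eps>0$ such that $f\le v$ on $B(x^*,4\eps)$. By uniqueness of $x^*$ and A1, $|z-x^*|^2\le\eps^2+Cf(z)$ for all $z$. Since the entropy of the weights is at most $\log N$, we have $\sum_iw^if(X^i)\le f(X^1)+\alpha^{-1}\log N$. Hence
\[
\tilde\E|X^\alpha_t-x^*|^2\le2\eps^2+Ce^{-2t}.
\]
Also $\partial_t|m_t-x^*|\le|X^\alpha_t-x^*|-|m_t-x^*|$. So $\tilde\E|m_{t_1}-x^*|\le2\eps$ for a large fixed $t_1$, and the event $B=\{f(m_{t_1})\le v\}$ satisfies $\tilde\Pp(B)\ge1/2$.

The relative entropy $\mathcal H$ of $\tilde\Pp$ with respect to $\Pp$ up to time $t_1$ is at most
\[
\frac1{2\sigma^2}\int_0^{t_1}\tilde\E|X^\alpha_t-x^*|^2dt\le\frac C{\sigma^2}.
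\]
The entropy inequality $\tilde\Pp(B)\log(1/\Pp(B))\le\mathcal H+\log2$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $d\ge2$, and suppose that $f$ has no local maximum. Let $\Gamma$ be a contour at a level $v$ for which $E=\{f\le v\}$ is not convex. Then some $x\in\Gamma$ leads at cost $0$ to a compact set that lies in the cylinder of $\Gamma$ and on which $f>v$.
\end{lemma}
\begin{proof}
We first claim that there are $x\in\Gamma$ and $z$ with
\begin{equation}\label{eq:pair}
f(z)<v,\qquad\nabla f(x)\cdot(z-x)>0 .
\end{equation}
Since $v$ is regular, $E$ is the closure of $\{f<v\}$. If the claim fails, every tangent plane of $\Gamma$ supports $E$, so $\Gamma\subset\partial\operatorname{conv}E$. Both sets are compact connected manifolds of dimension $d-1$, so they coincide by invariance of domain. Since $E\ne\operatorname{conv}E$, the maximum of $f$ on $\operatorname{conv}E$ exceeds $v$ and is attained in the interior. This is a local maximum, which proves the claim.

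Below, $s>0$ is small and fixed. The initial state is clustered with $|m_0-x|<\rho$.

\emph{The case $h=0$.} Let $g$ go linearly from $0$ to $z-x$ in time $s^2$, stay there for time $s$, return linearly in time $s^2$, and then vanish. On $[0,1]$, require $|\hat Y^1-g/\sigma|<1$, and $|\hat Y^i|<1$ for $i\ge2$. By Lemma \ref{lem:gauss}(d), this has probability at least $e^{-CN-C/\sigma^2}=e^{-o(S)}$.

On this event $|\partial_tm_t|\le|g_t|+o(1)$, so $|m_t-x|\le\rho+Cs$. While $g=z-x$, particle $1$ is near $z$ and all others are near $x$. For small $s$ and $\rho$, this gives $1-w^1\le Ne^{-c\alpha}\to0$, and so $\partial_tm_t=z-x+o(1)$ during that period. The state at time $1$ is clustered. Hence $x$ leads at cost $0$ to the closed ball with center $x+s(z-x)$ and radius $s^2|z-x|$. By \eqref{eq:pair}, this ball has the required properties for small $s$.

\emph{The case $h>0$.} Continue the ray from $x$ through $z$ to a point $z'$ with $f(z')=v$. Then $\nabla f(x)\cdot(z'-x)>0$ and $\nabla f(z')\ne0$. Require $|\xi^i_h|,|\xi^i_{2h}|\le1$ for $i\ge2$. This has probability at least $e^{-CN}$ and preserves the bounds $\sigma|Y^i|\le\varrho$.

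Condition on these variables, and define $u$ by $e^{-\alpha u}=\sum_{i\ge2}e^{-\alpha f(X^i_h)}$. Then $u=f(m_0)+o(1)$. We have $w^1_h\in[s,2s]$ exactly when $f(X^1_h)$ lies in a certain interval of length $c/\alpha$, at distance $O(1/\alpha)$ from $u$. Fix $\eps>0$. If $\rho$ is small, the points of $B(z',\eps)$ with this property fill a volume of at least $c/\alpha$. The density of $X^1_h$ on this ball is at least $e^{-C/\sigma^2}$. Require that $X^1_h$ is such a point. Then require $|Y^1_{2h}|\le1$, which has conditional probability at least $e^{-C/\sigma^2}$.

The total probability is at least $\alpha^{-1}e^{-CN-C/\sigma^2}=e^{-o(S)}$. The state at time $2h$ is clustered, and
\[
m_{2h}=x+hw^1_h(z'-x)+O(\eps+\rho)+o(1).
\]
Hence $x$ leads at cost $0$ to the segment $x+h[s,2s](z'-x)$, which has the required properties for small $s$.
\end{proof}

Let $\cC'\supset\cC$ be the set of all regular values $v>0$ for which $\{f\le v\}$ is convex. For $\mathcal D=\cC$ or $\mathcal D=\cC'$, put
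\[
W_{\mathcal D}(x)=\int_0^{f(x)}\frac{\one_{\mathcal D}(v)}{G(v)}\,dv,\qquad G(v)=\max_{\{f=v\}}|\nabla f| .
\]
The area formula along segments shows that both functions are finite and $1$-Lipschitz.

\begin{theorem}\label{thm:large}
Let $f$ satisfy A1 and A2 and have a unique global minimizer. Let $h\in[0,1]$, and suppose that $\sigma\to0$, $N\sigma\to\infty$, $\alpha\sigma\to\infty$ and $\log(N\alpha)\le\sigma^{-1/2}$.
\begin{enumerate}
\item[(a)] For every closed set $B$,
\[
\limsup\frac\sigma N\log\pi(B)\le-c_h\inf_BW_{\cC}.
\]
\item[(b)] If $d\ge2$ and $f$ has no local maximum, then for every open set $O$,
\[
\liminf\frac\sigma N\log\pi(O)\ge-c_h\inf_OW_{\cC'}.
\]
\end{enumerate}
If the assumptions of (b) hold and $\cC'\setminus\cC$ has measure zero, then $\pi$ satisfies the large deviation principle with speed $N/\sigma$ and rate function $c_hW_{\cC}$.
\end{theorem}
\begin{proof}
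(a) Use the stationary run, and put $J(v)=\liminf\big(-S^{-1}\log\Pp(f(m_0)\ge v)\big)$. This function is nonnegative and nondecreasing. Take the barrier of Lemma \ref{lem:barriers}(b) for $v_1\in\cC$. Take $t_1$ from Lemma \ref{lem:return} for $v=v_1$ and a large $R$. Any two descents through the band are separated by an upcrossing. Counting over a long time interval and using stationarity gives
\[
\Pp\big(f(m_0)\ge v_2,\ f(m_{t_1})\le v_1\big)\le\frac{t_1}\Delta\,\Pp(U_\Delta).
\]
We bound the left side from below by Lemma \ref{lem:return} and the right side from above by Lemma \ref{lem:cross}. The event $\{\sigma\min_i|Y^i_0|>1\}$ has negligible probability by Lemma \ref{lem:gauss}(a). Since $\sigma^{-2}=o(S)$, we obtain
\[
\Pp(f(m_0)\ge v_2)\le e^{-(b-a-4\eps)S}\,\Pp(f(m_0)\ge v_1)+\Pp(|m_0|>R)+\text{negligible}.
\]
Let $R\to\infty$, using Proposition \ref{prop:erg}, and let $\eps\to0$. This gives $J(v_2)\ge J(v_1)+\kappa(v_2-v_1)/G$. So the lower right derivative of $J$ is at least $c_h/G(v_1)$ at every $v_1\in\cC$ at which $J$ is finite. The increment of a nondecreasing function is at least the integral of its derivative. Hence $J(v)\ge c_h\int_0^v\one_{\cC}(u)G(u)^{-1}du$. Taking $v=\min_Bf$ proves (a).

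(b) Apply Proposition \ref{prop:rate} to the stationary law. The clustered states with $|m|\le R$ have probability tending to one for large $R$. So every subsequential rate function $I$ in that proposition has $\min I=0$.

Let $\Gamma$ be a contour at a level outside $\cC'$. By Lemma \ref{lem:lift} and Proposition \ref{prop:rate}(a), there is a higher contour of the same cylinder on which $I$ is no larger than on $\Gamma$. Since $I$ is nondecreasing along the cylinder, $I'(\Gamma)=0$. At a level $v\in\cC'$ there is only one contour, because $d\ge2$, and its side $\Gamma^+$ is $\{f>v\}$. Lemma \ref{lem:area}, Proposition \ref{prop:rate}(b) and continuity now give
\[
0\le I(y)-I(x^*)\le c_hW_{\cC'}(y)\qquad\text{for all }y.
\]
Thus $I(x^*)=0$ and $I\le c_hW_{\cC'}$. The lower bound in \eqref{eq:ldp} proves (b).
\end{proof}

\subsection{Comparison of the Two Regimes}

The speed $N/\sigma$ and the constant $c_h$ are the same in both regimes. The difference lies in which contours are costly to cross. Table \ref{tab} summarizes this when all assumptions of Theorem \ref{thm:large} hold.

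\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
\hline
Regime&Costly contours&Rate function\\
\hline
\eqref{S}&all contours&$c_hW$\\
\eqref{L}&boundaries of convex sublevel sets&$c_hW_{\cC}$\\
\hline
\end{tabular}
\caption{The equilibrium of small and large swarms.}\label{tab}
\end{table}

The landscape $W$ keeps all wells of $f$ and may change their order. The landscape $W_{\cC}$ is a nondecreasing function of $f$. If $\nabla^2f(x^*)$ is positive definite, then all small positive levels belong to $\cC$, and $W_{\cC}$ vanishes only at $x^*$. In that case Theorem \ref{thm:large}(a) alone shows that large swarms concentrate at $x^*$. Example \ref{ex} shows that small swarms need not concentrate near a global minimizer.

\section{Conclusion}

Under A1 and A2, with $\alpha\sigma\to\infty$ and $1\ll N\ll1/\sigma$, all three schemes behave on the exponential scale like a Gibbs dynamics at temperature $\sigma/(c_hN)$ in the width landscape $W$. This holds for the equilibrium and for the worst-case running time. For large swarms, under the additional assumptions of Theorem \ref{thm:large}, the equilibrium is described by $W_{\cC}$ instead.

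The results are asymptotic at fixed objective and dimension. We have not treated bounded $N$, bounded $\alpha\sigma$, or the window $N\asymp1/\sigma$. In that window, collective ascents and single-particle excursions have costs of the same order, and the rate function remains to be found.

\appendix
\section{Supporting Material: Proof of Lemma \ref{lem:key}}\label{app}

\emph{Step 1: sampled persistence exponents.} For $0<\tau\in\T$, put $\theta_\tau(a)=-\tau^{-1}\log\|\one_aP_\tau\one_a\|_{\rm op}$. This is finite and nondecreasing in $a$. If $\varphi$ has unit norm in $L^2(\gamma)$ and vanishes outside $(a,\infty)$, then Nelson's and H\"older's inequalities give
\[
\langle\varphi,P_\tau\varphi\rangle\le\|\varphi\|_{L^{1+r_\tau}}^2\le\gamma((a,\infty))^{(1-r_\tau)/(1+r_\tau)} .
\]
So $\theta_\tau>0$ on $\R$, and $\theta_\tau(a)/a\to\infty$ both as $a\downarrow0$ and as $a\to\infty$. We have $\theta=\theta_h$ for $h>0$. For $h=0$, Jensen's inequality gives $\theta\ge\theta_\tau$. In both cases $0<c_h<\infty$.

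Fix $\kappa<\kappa'<\kappa''<c_h$. We claim that there is $\tau$ dividing $\Delta$ such that
\begin{equation}\label{eq:tau}
\theta_\tau(a)\ge\kappa''a\qquad\text{for all }a>0 .
\end{equation}
For $h>0$, take $\tau=h$. For $h=0$, consider $\tau=2^{-l}$. Since $(\one_aP_{\tau/2}\one_a)^2\le\one_aP_\tau\one_a$ as operators, $\theta_\tau(a)$ is nondecreasing in $l$. Let $\varphi_\tau$ be a normalized principal eigenfunction of the compact operator $\one_aP_\tau\one_a$. Its Hermite coefficients satisfy
\[
\sum_{n\ge0}\frac{1-e^{-n\tau}}\tau\,\hat\varphi_\tau(n)^2\le\theta_\tau(a)\le\theta(a).
\]
So a subsequence converges in $L^2(\gamma)$. The limit $\varphi$ has norm one, vanishes on $(-\infty,a)$, and satisfies $\int|\varphi'|^2d\gamma=\sum_nn\hat\varphi(n)^2\le\lim_\tau\theta_\tau(a)$. Such a function is a limit in $H^1(\gamma)$ of functions in $C^\infty_c(a,\infty)$. Hence $\theta_\tau(a)\uparrow\theta(a)$.

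Outside a compact interval of $(0,\infty)$, inequality \eqref{eq:tau} already holds for $\tau=1$. On that interval, it follows for small $\tau$ from monotonicity in $a$ and convergence on a fine finite set of points. This proves the claim.

Since also $\theta_\tau(-1)>0$, there is $\eta_1>0$ with
\begin{equation}\label{eq:gap}
ba-\theta_\tau(a)\le-\eta_1(1+|a|)\qquad\text{for all }a\in\R,\ b\in[\kappa_0,\kappa'] .
\end{equation}

\emph{Step 2: a transfer operator bound.} For a function $V\ge0$ of $n$ particles, let $[V]$ be the norm of $P_\tau^{1/2}VP_\tau^{1/2}$ on $L^2(\gamma)$. This quantity is monotone and subadditive in $V$, and multiplicative over disjoint sets of particles. For one particle and a unit vector $e$, we have $[\one\{e\cdot y>a\}]=e^{-\tau\theta_\tau(a)}$.

Let $b=|p|\in[\kappa_0,\kappa']$. Then
\[
\exp\Big(\tau n\min_{i\le n}p\cdot y^i\Big)=\tau nb\int_\R e^{\tau nba}\prod_{i\le n}\one\{p\cdot y^i>ba\}\,da .
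\]
By \eqref{eq:gap},
\[
\Big[\exp\Big(\tau n\min_{i\le n}p\cdot y^i\Big)\Big]\le\tau nb\int_\R e^{\tau n(ba-\theta_\tau(a))}da\le\frac{2\kappa'}{\eta_1}e^{-\tau n\eta_1}.
\]
Choose $k$ so that the right side is at most $e^{-\tau n\eta_1/2}$ for all $n\ge k$. Multiplying over the groups gives $[e^{\tau N\Psi(p\cdot y)}]\le e^{-\tau N\eta_1/2}$.

Let $q=\kappa'/\kappa>1$, let $\Pi$ be a fixed finite subset of $\{\kappa_0\le|p|\le\kappa\}$, and put $\Psi_\Pi(y)=\max_{p\in\Pi}\Psi(p\cdot y)$. For large $N$, the function $V=e^{\tau qN\Psi_\Pi}$ satisfies
\[
[V]\le|\Pi|\,e^{-\tau N\eta_1/2}\le e^{-\tau N\eta_1/4}.
\]
Moreover $\E\prod_{0\le l<n}V(Y_{l\tau})=\langle1,(P_\tau^{1/2}VP_\tau^{1/2})^n1\rangle\le[V]^n$. Hence
\begin{equation}\label{eq:main}
\E\exp\Big(qN\int_0^j\Psi_\Pi(Y_s)\,ds\Big)\le e^{-\eta_1Nj/4},\qquad j\in\G .
\end{equation}
For $h>0$ this is immediate. For $h=0$, write the integral as the average over $u\in[0,\tau)$ of $\tau\sum_{0\le l<j/\tau}\Psi_\Pi(Y_{u+l\tau})$, and use Jensen's inequality and stationarity.

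\emph{Step 3: conclusion.} Let $\eta>0$ be small, and let $\Pi$ be an $(\eta/k)$-net of $\{\kappa_0\le|p|\le\kappa\}$. By \eqref{eq:psi}, for $j\in\G$,
\[
Z_j:=\sup_{j\le t\le j+\Delta}\int_0^t\Xi(Y_s)\,ds\le\int_0^j\Psi_\Pi(Y_s)\,ds+3\eta\int_0^{j+\Delta}\Big(1+\frac{\|Y_s\|^2}N\Big)ds+C .
\]
Let $q'$ be the conjugate exponent of $q$, and assume $3\eta q'\le1/8$. H\"older's inequality, \eqref{eq:main} and Lemma \ref{lem:gauss}(a) give
\[
\E e^{NZ_j}\le\exp\Big(CN-\frac{\eta_1}{4q}Nj+3\eta(1+2d)Nj\Big).
\]
If $\eta$ is small enough, the sum over $j\in\G$ is at most $e^{CN}$ with a larger constant $C$. Markov's inequality proves the lemma.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{AMZ} F. Aurzada, S. Mukherjee, O. Zeitouni. Persistence exponents in Markov chains. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57 (2021).
\bibitem{Ban} S. Banerjee. Metastability and sharp propagation-of-chaos thresholds for mean-field interacting diffusions on the circle. arXiv:2610.08755.
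\bibitem{BDP} P. Bianchi, R.-A. Dragomir, V. Priser. Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907.
\bibitem{Cerf} R. Cerf. Asymptotic convergence of genetic algorithms. \emph{Adv. Appl. Probab.} 30 (1998).
\bibitem{DZ} A. Dembo, O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{FB} C. Fiedler, G. Borghi. Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406.
\bibitem{FHKM} M. Fornasier, H. Huang, J. Klemenc, G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677.
\bibitem{FKR} M. Fornasier, T. Klock, K. Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.} 34 (2024).
\bibitem{FW} M. I. Freidlin, A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.
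\bibitem{GHKV} N. Gerber, F. Hoffmann, D. Kim, U. Vaes. Uniform-in-time propagation of chaos for consensus-based optimization. arXiv:2505.08669.
\bibitem{GHV} N. Gerber, F. Hoffmann, U. Vaes. Mean-field limits for consensus-based optimization and sampling. arXiv:2312.07373.
\bibitem{Haj} B. Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.} 13 (1988).
\bibitem{H} K. N. Haug. Quantitative mean-field limits for recent variants of consensus-based optimization. Master's thesis, arXiv:2610.02901.
\bibitem{HK} H. Huang, H. Kouhkouh. Uniform-in-time mean-field limit estimate for the consensus-based optimization. arXiv:2411.03986.
\bibitem{KS} A. Kulik, M. Scheutzow. A coupling approach to Doob's theorem. \emph{Rend. Lincei Mat. Appl.} 26 (2015).
\bibitem{Mon} P. Monmarch\'e. Free energy Wasserstein gradient flow and their particle counterparts: toy model, (degenerate) PL inequalities and exit times. arXiv:2510.16506.
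\bibitem{Nel} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12 (1973).
\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.} 27 (2017).
\bibitem{Puh} A. A. Puhalskii. Large deviation limits of invariant measures. \emph{Stoch. Dyn.} 23 (2023).
\bibitem{RKGF} K. Riedl, T. Klock, C. Geldhauser, M. Fornasier. Gradient is all you need? arXiv:2306.09778.
\bibitem{Wilke} C. O. Wilke, J. L. Wang, C. Ofria, R. E. Lenski, C. Adami. Evolution of digital organisms at high mutation rates leads to survival of the flattest. \emph{Nature} 412 (2001).
\bibitem{YRS} G. Yin, G. Rudolph, H.-P. Schwefel. Analyzing the $(1,\lambda)$ evolution strategy via stochastic approximation methods. \emph{Evol. Comput.} 3 (1995).
\end{thebibliography}

\end{document}
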